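\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\KL}[2]{D\left(#1\,\|\,#2\right)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\ba}{{\bar a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Gibbs Algorithm Against the Worst-Case Data-Generating Probability Measure: The Sample-Size Threshold for Rapid Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

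\begin{document}
\maketitle

\begin{abstract}
In this paper, the Gibbs algorithm and the worst-case data-generating probability measure are run against each other. An ensemble of $m$ models and a dataset of $n$ points are redrawn one element at a time, at temperatures $\lambda$ and $\beta$, respectively. The sample size at which this nonreversible process forgets its initial state is determined. For $n=m$ and $\lambda=\beta$, the process mixes in $O(\log n)$ sweeps whenever $n\ge C\lambda^{-4}$. This holds for every measurable loss with values in $[0,1]$, at arbitrarily low temperature, and with no dependence on the spaces or on the reference measures. The exponent four is optimal: below the threshold, some loss has mixing time at least $\exp(c\min\{1/(\lambda^4n),n^c\})$, although the infinite-sample dynamics is globally stable. Finally, when $\lambda n=\beta m$ and the samples are large, overfitting and adversarial selection cancel. The whole dataset is then close in total variation to an independent test set drawn from the worst-case measure.
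\end{abstract}

\section{Introduction}

Exact expressions for the generalization gap involve two Gibbs probability measures. The first is the Gibbs algorithm, which favors models with a small empirical risk on a given dataset \cite{Aminian}. The second is the worst-case data-generating probability measure of Zou, Perlaza, Esnaola, and Altman \cite{Zou}, which favors data points on which a given model has a large loss. The relation between the two is left as an open direction at the end of \cite{Zou}.

Each measure takes as input what the other produces, so a direct way to relate them is to close the loop. Models are drawn from the Gibbs algorithm trained on the current data, and data are drawn from the worst-case measure of the current models. This is an idealized form of adversarial training. The two exponents have opposite signs. Hence, the two measures are in general not the conditionals of any joint distribution, the process is not reversible, and no formula is available for its stationary measure. This work studies whether the process settles, how much data this requires, and what becomes of the generalization gap.

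\subsection{Related Works}

The identities in \cite{Zou,ZouJ,PerlazaZou} express generalization metrics through one or the other of the two Gibbs measures. They do not describe the feedback between them.

In game theory, the closed loop is the logit dynamics \cite{Blume} of a zero-sum game between two populations, and its infinite-population rest point is a quantal response equilibrium \cite{MP}. For finite strategy sets, this point is globally stable and the stationary measure concentrates around it as the populations grow \cite{HS}. Exponential convergence of the infinite-population flow on continuous spaces is shown in \cite{Lascu}. For finite populations, the mixing-time bounds in \cite{Auletta} concern potential games and games with dominant strategies. When the two signs agree, the process is of Curie--Weiss type, for which mixing is exponentially slow at low temperature \cite{LLP}. Conditions of Dobrushin type ignore the sign, and thus they cannot reach low temperatures.

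Particle methods for the same equilibrium have been studied with Langevin updates, under strong convexity--concavity \cite{Cai}, or with time averaging or inner loops \cite{Kim,LuM}. Those works also address the cost of sampling, whereas exact draws from both Gibbs measures are assumed here. No bound on the mixing time of the closed loop that is uniform over losses and spaces at low temperature, and no sample-size threshold, appears to be known.

Several tools are borrowed. The Lyapunov function in Lemma~\ref{LemEnergy} is the one used for deterministic learning dynamics in \cite{Leonardos}, and the cancellation behind it appears in the randomized algorithm of \cite{GK}. Weighting a contraction by the exponential of a Lyapunov function is an idea from \cite{HM}. The lower bound uses the differential-equation method \cite{DN}. The limiting equations are of Maxwell--Bloch type \cite{Haken}, and their bistability is a form of mode competition in lasers \cite{Lamb}.

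\subsection{Contributions}

The first contribution is a logarithmic bound on the mixing time at every temperature (Theorem~\ref{ThFast}). Its only hypothesis is that an explicit number $\eps$, which depends on $n$, $m$, $\lambda$, and $\beta$ alone, is small. When $\lambda n=\beta m$, the hypothesis reads $\min\{n,m\}\ge C/(\lambda\beta)^2$.

The second contribution is a converse (Theorem~\ref{ThSlow}). For $n=m$ and $\lambda=\beta$, the mixing time can be exponential in $\eps$. The obstruction is invisible in the infinite-sample limit, since it consists of two oscillations that are sustained by the sampling noise itself.

The third contribution identifies the stationary measure when $\lambda n=\beta m$ (Theorem~\ref{ThProduct}). Up to an error of order $\sqrt\eps\log(n+m)$ in total variation, all $n+m$ data points and models are mutually independent.

\subsection{Notation}

The integral of $f$ with respect to a measure $P$ is $P(f)$. The total variation norm of a signed measure is $\|\cdot\|_1$, and $\TV(P,P')=\frac12\|P-P'\|_1$. The relative entropy is $\KL{P}{P'}$, and $J(P,P')=\KL{P}{P'}+\KL{P'}{P}$ is the Jeffreys divergence. For a jump process with generator $\cL$ and a function $F$ of its state, $\Gamma(F)$ is the squared size of the jump of $F$, integrated against the jump rates. Thus, for real functions,
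\begin{equation}\label{EqProductRule}
\cL(F^2)=2F\cL F+\Gamma(F),\qquad \cL(FG)\le F\cL G+G\cL F+\sqrt{\Gamma(F)\Gamma(G)}.
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

\section{Problem Formulation}

Let $\cM$ and $\cZ$ be standard Borel spaces of \emph{models} and \emph{data points}, with reference probability measures $Q$ and $P_S$. Let $\ell:\cM\times\cZ\to[0,1]$ be a measurable loss. When an argument of $\ell$ is a measure, that argument is integrated out. The temperatures $\lambda$ and $\beta$ belong to $(0,1]$, which can always be arranged by dividing $\ell$, $\lambda$, and $\beta$ by a common factor.

Given a dataset $\bz\in\cZ^n$ and an ensemble $\bt\in\cM^m$, the \emph{Gibbs algorithm} $Q_{\bz}$ and the \emph{worst-case data-generating probability measure} $P_{\bt}$ satisfy
\begin{equation}\label{EqTwoGibbs}
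\frac{\dd Q_{\bz}}{\dd Q}(\theta)\propto\exp\Big(-\frac1{\lambda n}\sum_{i=1}^n\ell(\theta,z_i)\Big),\qquad
\frac{\dd P_{\bt}}{\dd P_S}(z)\propto\exp\Big(\frac1{\beta m}\sum_{j=1}^m\ell(\theta_j,z)\Big).
\end{equation}
The second is the measure in \cite[Theorem~1]{Zou} for the average loss of the ensemble, with the parameter $\beta$ held fixed.

\begin{definition}[The Closed Loop]
The closed loop is the Markov process $X_t=(\bz,\bt)$ on $\cZ^n\times\cM^m$ in which each of the $n+m$ coordinates has an independent Poisson clock of rate one. When its clock rings, a data point is replaced by a draw from $P_{\bt}$, and a model is replaced by a draw from $Q_{\bz}$.
\end{definition}

One unit of time is a \emph{sweep}, which consists of $n+m$ draws on average. Let $\mathsf P_t$ be the transition kernel, and let
\[
d(t)=\sup_{x,x'}\TV\big(\mathsf P_t(x,\cdot),\mathsf P_t(x',\cdot)\big),\qquad \tmix=\inf\{t:d(t)\le1/2\}.
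\]
The function $d$ is nonincreasing and submultiplicative. The densities in \eqref{EqTwoGibbs} are bounded below, so Doeblin's condition gives a unique stationary measure $\nu$. The results are stated in terms of
\begin{equation}\label{EqEps}
\tau=\min\{\lambda,\beta\},\qquad \kappa=\frac1{\min\{\lambda n,\beta m\}},\qquad \rho=\frac{\max\{\lambda n,\beta m\}}{\min\{\lambda n,\beta m\}},\qquad \eps=\frac{\rho\kappa}{\lambda\beta\tau}.
\end{equation}
The loop is \emph{balanced} if $\lambda n=\beta m$. In that case,
\[
\eps=\frac1{(\lambda\beta)^2\min\{n,m\}}.
\]

\section{An Auxiliary Optimization Problem}

This section identifies the point around which the loop fluctuates. Consider the minimization, over probability measures $R$ on $\cM$, of
\begin{equation}\label{EqAux}
\beta\log\int\exp\Big(\frac{\ell(R,z)}\beta\Big)\dd P_S(z)+\lambda\KL RQ .
\end{equation}
The first term equals $\max_P\{\ell(R,P)-\beta\KL P{P_S}\}$, which is the penalized worst-case risk of $R$.

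\subsection{The Solution}

The following fact is standard. A proof is included because no regularity is assumed.

\begin{lemma}\label{LemEq}
There is a unique pair of probability measures $(P^\star,Q^\star)$ such that
\[
\frac{\dd Q^\star}{\dd Q}(\theta)\propto e^{-\ell(\theta,P^\star)/\lambda},\qquad \frac{\dd P^\star}{\dd P_S}(z)\propto e^{\ell(Q^\star,z)/\beta}.
\]
The measure $Q^\star$ minimizes \eqref{EqAux}.
\end{lemma}
\begin{proof} See Appendix~\ref{AppEq}. \end{proof}

\subsection{Distance to the Solution}

The distance from a state to this equilibrium is measured by
\[
V(\bz,\bt)=\beta\KL{P^\star}{P_{\bt}}+\lambda\KL{Q^\star}{Q_{\bz}}.
\]

\begin{lemma}\label{LemEnergy}
The function $V$ takes values in $[0,4]$, its jumps have size at most $2\kappa$, and $\Gamma(V)\le4\kappa V+\kappa^2$. Moreover,
\[
\cL V\le-\beta J(P_{\bt},P^\star)-\lambda J(Q_{\bz},Q^\star)+\kappa\le-V+\kappa .
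\]
\end{lemma}
\begin{proof} See Appendix~\ref{AppEnergy}. \end{proof}

Since $\nu(\cL V)=0$, the next corollary follows.

\begin{corollary}\label{CorMarginals}
For all $n$ and $m$, $\ \int\big(\beta J(P_{\bt},P^\star)+\lambda J(Q_{\bz},Q^\star)\big)\dd\nu\le\kappa$.
\end{corollary}

For $n=m$ and $\lambda=\beta$, both Gibbs measures are therefore close to equilibrium as soon as $n\gg\lambda^{-2}$. It would be natural to expect rapid mixing at the same sample size. The next section shows that this is false.

\section{Analysis of the Mixing Time}

\subsection{Above the Threshold}

\begin{theorem}[Rapid Mixing at Every Temperature]\label{ThFast}
For every $\eta\in(0,1]$, there are constants $c_\eta,C_\eta>0$, depending only on $\eta$, such that if $\eps\le c_\eta$, then for all $s\ge0$,
\[
d\Big((1+\eta)\log(n+m)+5\log\frac1\tau+2s\Big)\le C_\eta\big(\sqrt\eps+e^{-s}\big).
\]
In particular, there are absolute constants $c,C>0$ such that $\eps\le c$ implies $\tmix\le C\log(n+m)$.
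\end{theorem}
\begin{proof} See Appendix~\ref{AppFast}. \end{proof}

It takes about $\log(n+m)$ sweeps merely to redraw every coordinate once. The following corollary states that, to first order, the interaction adds nothing to this time.

\begin{corollary}[Cutoff]
Let $\lambda$ and $\beta$ be fixed, let $Q$ and $P_S$ be nonatomic, and let $n,m\to\infty$ with $\max\{n,m\}=o(\min\{n,m\}^2)$. Then $d(\alpha\log(n+m))$ tends to one if $0<\alpha<1$, and to zero if $\alpha>1$.
\end{corollary}
\begin{proof}
Since $\eps\to0$, Theorem~\ref{ThFast} covers $\alpha>1$. For $\alpha<1$, let $x$ and $x'$ differ in every coordinate. The event that $X_t$ agrees with $x$ in some coordinate has probability at least $1-(1-e^{-t})^{n+m}\to1$ from $x$, and probability zero from $x'$.
\end{proof}

\subsection{Below the Threshold}

\begin{theorem}[Slow Mixing]\label{ThSlow}
There are absolute constants $c,C>0$ with the following property. Let $n=m$ and $\lambda=\beta$, so that $\eps=1/(\lambda^4n)$, and assume that $\min\{\eps,n\}\ge C$. Then there are finite sets $\cM$ and $\cZ$, with uniform reference measures, and a loss with values in $[0,1]$ such that
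\[
\tmix\ge\exp\big(c\min\{\eps,n^c\}\big).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{AppSlow}. \end{proof}

Together, Theorems~\ref{ThFast} and~\ref{ThSlow} place the threshold at $n\approx\lambda^{-4}$. The largest mixing time over all losses is logarithmic in $n$ if $\eps\le c$. It exceeds every power of $\log n$ if $\eps/\log\log n\to\infty$, and every power of $n$ if $\eps/\log n\to\infty$.

The exponent has the following informal explanation. Sampling noise makes the exponents in \eqref{EqTwoGibbs} fluctuate by about $1/(\lambda\sqrt n)$. To first order, the interaction rotates these fluctuations at a speed of up to $1/\lambda$, and a rotation preserves distances. The second-order correction acts at the product of these two quantities, which is $\sqrt\eps$. It competes with the redrawing of the coordinates, which acts at rate one. In the example behind Theorem~\ref{ThSlow}, this correction transfers the noise of many features into two of them. The averages of these two features then travel around a circle, either clockwise or counterclockwise, and the direction is retained for an exponentially long time.

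\section{Analysis of the Generalization Gap}

Under $\nu$, each model has been trained on about half of the current data points, and the other half have been drawn against it. The first effect lowers its empirical risk and the second raises it. In a balanced loop, they cancel at the level of the entire joint distribution.

\begin{theorem}[Independence]\label{ThProduct}
If $\lambda n=\beta m$ and $\eps\le c$, then
\[
\TV\big(\nu,(P^\star)^{\otimes n}\otimes(Q^\star)^{\otimes m}\big)\le C\sqrt\eps\,\log(n+m).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{AppProduct}. \end{proof}

Let $G(\theta,\bz)=\ell(\theta,P^\star)-\frac1n\sum_i\ell(\theta,z_i)$ be the generalization gap with respect to $P^\star$. The triangle inequality and data processing give the following corollary.

\begin{corollary}
Under the assumptions of Theorem~\ref{ThProduct}, let $(\bz,\bt)\sim\nu$, and let $\bz'\sim(P^\star)^{\otimes n}$ be an independent test set. The laws of $(\bz,\bt)$ and $(\bz',\bt)$ are within $C\sqrt\eps\log(n+m)$ in total variation. The same holds for the laws of $(G(\theta_j,\bz))_{j\le m}$ and $(G(\theta_j,\bz'))_{j\le m}$.
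\end{corollary}

Hence, when this bound is small, no test with access to all the models can tell the current training set from fresh worst-case data.

\section{Conclusions and Final Remarks}

With enough data, the Gibbs algorithm and the worst-case data-generating probability measure stabilize each other at every temperature. In the balanced case, each also erases the dependence that the other creates. At equal temperatures and sizes, the amount of data required is of order $\lambda^{-4}$, the square of the amount that brings the two measures close to equilibrium.

Three questions are not settled here. The converse is proved only for $n=m$ and $\lambda=\beta$, and the factor $\rho$ in \eqref{EqEps} is not claimed to be necessary. No upper bound matching $\exp(c\eps)$ is given below the threshold. The logarithm in Theorem~\ref{ThProduct} may be removable.

\appendix

\section{Proof of Lemma~\ref{LemEq}}\label{AppEq}

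The first term in \eqref{EqAux} is convex and continuous in total variation. With $\bar R=(R+R')/2$, Pinsker's inequality gives
\[
\KL RQ+\KL{R'}Q-2\KL{\bar R}Q=\KL R{\bar R}+\KL{R'}{\bar R}\ge\TV(R,R')^2 .
\]
Minimizing sequences are therefore Cauchy, and lower semicontinuity yields a minimizer $Q^\star$. Define $P^\star$ from $Q^\star$ as in the statement. The derivative of the first term of \eqref{EqAux} at $Q^\star$ in the direction $R-Q^\star$ is $\ell(R-Q^\star,P^\star)$. By convexity of the relative entropy, $Q^\star$ minimizes $\ell(R,P^\star)+\lambda\KL RQ$, so it has the stated form. If $(P,R)$ is another such pair, then
$\beta J(P,P^\star)=\ell(R-Q^\star,P-P^\star)=-\lambda J(R,Q^\star)$, and both divergences vanish. \qed

\section{Proof of Lemma~\ref{LemEnergy}}\label{AppEnergy}

The following notation is used in all remaining appendices. The index $a=1$ refers to the data, $a=2$ refers to the models, and $\ba=3-a$. Set
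\[
(\tau_1,n_1,\pi_1,p_1)=(\beta,n,P^\star,P_{\bt}),\qquad(\tau_2,n_2,\pi_2,p_2)=(\lambda,m,Q^\star,Q_{\bz}),
\]
so that $1/(\tau_an_\ba)\le\kappa$. The coordinates of population $a$ are $x_{a,1},\dots,x_{a,n_a}$. Let
\[
k_1(z,\theta)=-k_2(\theta,z)=\ell(\theta,z)-\ell(Q^\star,z)-\ell(\theta,P^\star)+\ell(Q^\star,P^\star).
\]
These kernels are bounded by $2$ and have mean zero in each argument under the equilibrium measures. For all $v,v'$, the function $k_a(\cdot,v)-k_a(\cdot,v')$ has mean zero and oscillation at most $2$, so it is bounded by $2$. By Lemma~\ref{LemEq},
\begin{equation}\label{EqFields}
\frac{\dd p_a}{\dd\pi_a}=e^{h_a-\psi_a},\qquad h_a=\frac1{\tau_an_\ba}\sum_{j}k_a(\cdot,x_{\ba,j}),\qquad\psi_a=\log\pi_a(e^{h_a})=\KL{\pi_a}{p_a}.
\end{equation}
Hence $V=\sum_a\tau_a\psi_a\in[0,4]$ and $p_a(h_a)=J(p_a,\pi_a)$.

Redrawing a coordinate of population $\ba$ adds to $h_a$ a $\pi_a$-centered function $\xi$ of oscillation at most $2/(\tau_an_\ba)$. It changes $V$ by $\tau_a\log p_a(e^\xi)$, whose size is at most $2/n_\ba\le2\kappa$. By Jensen's inequality and Hoeffding's lemma,
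\begin{equation}\label{EqHoeffding}
0\le\log p_a(e^\xi)-p_a(\xi)\le\frac1{2(\tau_an_\ba)^2}.
\end{equation}
The mean of $\xi$, summed over the $n_\ba$ coordinates, is $\tau_a^{-1}\int k_a(\cdot,v)\dd p_\ba(v)-h_a$. Therefore,
\[
\cL V\le\sum_a\Big(\iint k_a\,\dd p_a\,\dd p_\ba-\tau_aJ(p_a,\pi_a)+\frac\kappa2\Big).
\]
The two double integrals cancel, which proves the drift bound. Finally, Pinsker's inequality gives $|p_a(\xi)|\le\sqrt{2\psi_a}/(\tau_an_\ba)$. With \eqref{EqHoeffding},
\[
\Gamma(V)\le\sum_a\Big(\frac{4\psi_a}{n_\ba}+\frac1{2\tau_a^2n_\ba^3}\Big)\le4\kappa V+\kappa^2. \qquad\qed
\]

\section{Proof of Theorem~\ref{ThFast}}\label{AppFast}

Two copies of the loop are first brought close to each other by a coupling. A change of measure then converts closeness into a bound in total variation. Fix $\eta\in(0,1/3]$. In this appendix, constants may depend on $\eta$, and $\eps$ is small in terms of $\eta$.

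\subsection{Linearization}

\begin{lemma}\label{LemLin}
Let $\pi$ be a probability measure and let $h,h'$ be bounded and $\pi$-centered. Put $\psi(h)=\log\pi(e^h)$, $p=e^{h-\psi(h)}\pi$, $p'=e^{h'-\psi(h')}\pi$, and $\Delta=h-h'$. Let $\|\cdot\|_2$ be the norm of $L^2(\pi)$.
\begin{enumerate}
\item[(i)] If $\psi(h),\psi(h')\le s$, then $\|p-p'-\Delta\pi\|_1\le4\sqrt s\|\Delta\|_2+2s\|\Delta\|_\infty$.
\item[(ii)] If $\|\Delta\|_\infty\le1$, then $\KL p{p'}\le2\|\Delta\|_2^2+2\psi(h)\|\Delta\|_\infty^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t\in[0,1]$, let $f_t$ be the density proportional to $e^{h'+t\Delta}$. The squared Hellinger distance is at most the relative entropy, and $\psi$ is convex. Hence $\pi((\sqrt{f_t}-1)^2)\le\psi(h'+t\Delta)\le s$. Since $|f_t-1|\le2|\sqrt{f_t}-1|+(\sqrt{f_t}-1)^2$,
\[
\pi(|f_t-1||\Delta|)\le2\sqrt s\|\Delta\|_2+s\|\Delta\|_\infty .
\]
Moreover, $\partial_tf_t-\Delta=(f_t-1)\Delta-f_t\,\pi((f_t-1)\Delta)$. Integration over $t$ proves (i). For (ii),
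$\KL p{p'}=p(\Delta)+\log p(e^{-\Delta})\le p(\Delta^2)$, and $f_1\le2+2(\sqrt{f_1}-1)^2$.
\end{proof}

\subsection{Contraction}

Run two copies with the same clocks. At each ring, draw the two new values from the maximal coupling of their laws. Primes refer to the second copy. Let $\Delta_a=h_a-h'_a$, let $\delta_a$ be the fraction of coordinates of population $a$ at which the copies differ, and set
\begin{gather*}
E=\sum_a\tau_a\|\Delta_a\|_2^2,\qquad F=\sum_a\tau_a\delta_a^2,\qquad\Phi=E+\eta^2F,\\
\varphi=\frac{\kappa^2}\tau,\qquad H=\Phi+\varphi,\qquad y=\frac{V+V'}{\lambda\beta\tau}.
\end{gather*}
Since $\|\Delta_a\|_\infty\le2\delta_\ba/\tau_a$ and $\tau_a\tau_\ba=\lambda\beta$,
\begin{equation}\label{EqSup}
\sum_a\tau_a\|\Delta_a\|_\infty^2\le\frac{4F}{\lambda\beta}.
\end{equation}
By Lemma~\ref{LemEnergy}, the jumps of $y$ are at most $4\eps$, and
\begin{equation}\label{EqY}
\cL y\le-y+2\eps,\qquad\Gamma(y)\le8\eps y+4\eps^2 .
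\end{equation}

\begin{lemma}\label{LemContract}
There is a constant $\Lambda\ge1$ such that $\Psi=e^{\Lambda y}H/\varphi$ satisfies $\cL\Psi\le-(2-3\eta)\Psi+C$.
\end{lemma}
\begin{proof}
Let $r_a=p_a-p'_a-\Delta_a\pi_a$ and $R^2=\sum_a\tau_a\|r_a\|_1^2$. Since $\psi_a,\psi'_a\le\lambda\beta y$, Lemma~\ref{LemLin}(i) and \eqref{EqSup} give
\begin{equation}\label{EqR}
R\le4\sqrt{\lambda\beta}\,\big(\sqrt{yE}+y\sqrt F\big).
\end{equation}
Let $d_a=\TV(p_a,p'_a)$. Then $2d_a\le\|\Delta_a\|_2+\|r_a\|_1$, so $2(\sum_a\tau_ad_a^2)^{1/2}\le\sqrt E+R$.

Write $\Phi=\|\Xi\|^2$, where $\Xi=(\sqrt{\tau_a}\Delta_a,\eta\sqrt{\tau_a}\delta_a)_{a=1,2}$ takes values in a Hilbert space. Then $\cL\Phi=2\langle\Xi,\cL\Xi\rangle+\Gamma(\Xi)$, with
\[
\cL\Delta_a=-\Delta_a+\frac1{\tau_a}\int k_a(\cdot,v)\,\dd(\Delta_\ba\pi_\ba+r_\ba)(v),\qquad\cL\delta_a=-\delta_a+d_a .
\]
The contribution of the terms $\Delta_\ba\pi_\ba$ to $\langle\Xi,\cL\Xi\rangle$ is
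\[
\sum_a\iint\Delta_a(u)k_a(u,v)\Delta_\ba(v)\,\dd\pi_a(u)\,\dd\pi_\ba(v)=0,
\]
because the two kernels have opposite signs. The measure $r_\ba$ has total mass zero and $k_a(u,\cdot)$ has oscillation at most $2$, so $|\int k_a(u,v)\dd r_\ba(v)|\le\|r_\ba\|_1$. By the Cauchy--Schwarz inequality and \eqref{EqR},
\begin{align*}
2\langle\Xi,\cL\Xi\rangle&\le-2\Phi+\frac{2R\sqrt E}{\sqrt{\lambda\beta}}+\eta^2\sqrt F\big(\sqrt E+R\big)\\
&\le-2\Phi+\frac\eta2\Phi+C(\sqrt y+y)\Phi\le-(2-\eta)\Phi+Cy\Phi .
\end{align*}

A ring in population $a$ changes $\Xi$ only if the copies differ at that coordinate before or after the ring. Such rings occur at rate at most $n_a(\delta_a+d_a)$. The squared norm of the jump is at most $16/(\tau_\ba n_a^2)+\tau_a/n_a^2\le17\kappa/n_a\le17\varphi$. Consequently,
\[
\Gamma(\Xi)\le17\kappa\sum_a(\delta_a+d_a)\le C(1+y)\sqrt{\varphi\Phi},
\]
and each jump of $H$ is at most $C\sqrt H$ times the norm of the jump of $\Xi$. It follows that
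\[
\cL H\le-(2-2\eta)H+CyH+C\varphi,\qquad\Gamma(H)\le C(1+y)H^2 .
\]

Let $w=e^{\Lambda y}$ and assume that $16\Lambda\eps\le1$. For $|t|\le1$, it holds that $e^t\le1+t+t^2$ and $|e^t-1|\le2|t|$. Thus \eqref{EqY} gives
\[
\cL w\le\Lambda w(3\eps-y/2),\qquad\Gamma(w)\le32\Lambda^2\eps(1+y)w^2 .
\]
By \eqref{EqProductRule}, for a constant $C_1\ge1$ that does not depend on $\Lambda$,
\[
\cL(Hw)\le Hw\Big(-2+2\eta+C_1y-\frac{\Lambda y}2+3\Lambda\eps+C_1\Lambda\sqrt\eps(1+y)\Big)+C_1\varphi w .
\]
Take $\Lambda=8C_1$, and let $\eps$ be so small that $3\Lambda\eps+C_1\Lambda\sqrt\eps\le\eta$. In particular, $C_1\sqrt\eps\le1/8$. Since $H\ge\varphi$,
\[
\cL(Hw)\le-(2-3\eta)Hw+\varphi\,e^{\Lambda y}(C_1-\Lambda y/4).
\]
The last term is at most $C\varphi$ for all $y\ge0$.
\end{proof}

\subsection{Change of Measure}

\begin{lemma}\label{LemSmooth}
For all states $x,x'$ and all $t\ge0$,
\[
\TV\big(\mathsf P_t(x,\cdot),\mathsf P_t(x',\cdot)\big)\le C\sqrt{\Psi(x,x')}\,\big(\sqrt\eps+\rho\tau^{-2}e^{-t}\big).
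\]
\end{lemma}
\begin{proof}
Quantities without a time index are evaluated at $(x,x')$. It can be assumed that $\eps\Psi\le1$, since the bound is otherwise trivial. Let $X_t$ be the loop started from $x$. Let $\tilde X_t$ start from $x'$ and use the same rings and the \emph{same new values} as $X_t$. Let $\Delta_a(t)$, $E_t$, and $F_t$ refer to the pair $(X_t,\tilde X_t)$. No disagreement is ever created, and each initial one survives until time $t$ independently with probability $e^{-t}$. Since $n_a\le\rho/(\kappa\tau)$ and $F\le C\varphi\Psi$,
\begin{equation}\label{EqLeft}
\Pr(X_t\ne\tilde X_t)\le e^{-t}\sum_an_a\delta_a\le C\rho\tau^{-2}e^{-t}\sqrt\Psi .
\end{equation}

Consider the laws of the sequence of rings and new values for the loops started from $x$ and from $x'$. By the chain rule, their relative entropy over any finite horizon is at most
\[
\mathsf K=\bE\int_0^\infty\sum_an_a\KL{p_a(X_t)}{p_a(\tilde X_t)}\dd t .
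\]
Applying the first sequence to $x'$ produces $\tilde X_t$, and applying the second produces the loop started from $x'$. By Pinsker's inequality, the law of $\tilde X_t$ is within $\sqrt{\mathsf K/2}$ of $\mathsf P_t(x',\cdot)$. In view of \eqref{EqLeft}, it remains to show that $\mathsf K\le C\eps\Psi$.

By \eqref{EqSup} and $F_t\le F$, it holds that $\|\Delta_a(t)\|_\infty^2\le4F/(\lambda\beta\tau)\le C\eps^2\Psi\le1$, so Lemma~\ref{LemLin}(ii) applies. Moreover, $n_a\le\rho/(\kappa\tau_\ba)=\tau_a\eps/\varphi$. With $\bar y_t=V(X_t)/(\lambda\beta\tau)$, this gives
\[
\mathsf K\le\frac{2\eps}\varphi\int_0^\infty\bE\big[E_t+4\bar y_tF_t\big]\dd t .
\]
Computing the mean and the variance of $\Delta_a(t)$ yields
\[
\bE E_t\le e^{-2t}E+4\kappa e^{-t}\sum_a\delta_a\le Ce^{-t}H .
\]
Next, $\bE F_t\le e^{-t}F$, and hence $\bE F_t^2\le e^{-t}F^2$. Lemma~\ref{LemEnergy} and \eqref{EqProductRule} give $\cL(\bar y^2)\le-\bar y^2+10\eps^2$, so $\bE\bar y_t^2\le y^2+10\eps^2$. By the Cauchy--Schwarz inequality, $\bE[\bar y_tF_t]\le Ce^{-t/2}e^{\Lambda y}H$. Integration over $t$ proves that $\mathsf K\le C\eps\Psi$.
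\end{proof}

\subsection{Completion of the Proof}

Start the coupling from any two states. Initially $y\le8\tau^{-3}$. By \eqref{EqY} and Markov's inequality, at time $t_1=3\log(1/\tau)+s$ the event $\{y\le1\}$ fails with probability at most $8e^{-s}+2\eps$. On this event $\Psi\le C\kappa^{-2}$, because $E\le8/\tau$, $F\le2$, and $\kappa\le\eps\le1$. By Lemma~\ref{LemContract}, after a further time $t_2=\frac2{2-3\eta}\log(1/\kappa)$, the conditional mean of $\Psi$ is at most $C$. Lemma~\ref{LemSmooth} with $t_3=\log(\rho/\tau^2)+s$ and the convexity of total variation then give
\[
d(t_1+t_2+t_3)\le C(\sqrt\eps+e^{-s}).
\]
Since $\rho/\kappa\le n+m$ and $2/(2-3\eta)\le1+3\eta$, the total time is at most $(1+3\eta)\log(n+m)+5\log(1/\tau)+2s$. Replacing $\eta$ by $\eta/3$ proves the first claim. For the second, take $\eta=1$ and a large constant $s$, and note that $\eps\le1$ implies $1/\tau\le n+m$. \qed

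\section{Proof of Theorem~\ref{ThSlow}}\label{AppSlow}

A loss is constructed for which a few statistics of the state follow a differential equation with two disjoint trapping regions. Fix unit vectors $e_1,e_2,e_3\in\mathbb R^2$ with sum zero, so that $\sum_je_je_j^{\sf T}=\frac32\mathrm{Id}$. The product $e_j\cdot u$ is extended linearly to $u\in\mathbb C^2$.

\subsection{A Bistable Differential Equation}

For $\mu\in(0,1)$, consider the following system in $(u,q,I,R)\in\mathbb C^2\times\mathbb C^3\times\mathbb R^3\times\mathbb R^3$:
\begin{equation}\label{EqODE}
\begin{aligned}
\dot u&=-u+\tfrac43\textstyle\sum_je_jq_j,&\qquad\dot I_j&=-2(I_j-1-\mu^2)-4\Re\big((e_j\cdot\bar u)q_j\big),\\
\dot q_j&=-2q_j+(e_j\cdot u)I_j,&\dot R_j&=-2(R_j-6).
\end{aligned}
\end{equation}
It commutes with the phase rotations $(u,q)\mapsto e^{\ii t}(u,q)$. It has the two rest points
\begin{equation}\label{EqRest}
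u=\mu(1,\pm\ii),\qquad q_j=\tfrac12e_j\cdot u,\qquad I_j=1,\qquad R_j=6 .
\end{equation}

\begin{lemma}\label{LemODE}
For some $\mu\in(0,1)$, there are disjoint compact sets $\cK_+$ and $\cK_-$, invariant under phase rotations, whose interiors contain the respective points in \eqref{EqRest}. The flow of \eqref{EqODE} maps each set into its own interior at every positive time.
\end{lemma}
\begin{proof}
Put $\xi=u/\mu$, $T_j=(I_j-1)/\mu^2$, and
\[
g_j=\frac{q_j}\mu-\frac{e_j\cdot\xi}2,\qquad b_j=T_j-1+|e_j\cdot\xi|^2,\qquad v=\xi+\frac49\sum_je_jg_j .
\]
Then $(v,g,b,R)$ are global coordinates. Substitution in \eqref{EqODE} gives $\dot\xi=\frac43\sum_je_jg_j$ and
\begin{align*}
\dot g_j&=-2g_j-\tfrac23\,e_j\cdot\textstyle\sum_le_lg_l+\mu^2(e_j\cdot\xi)T_j,\\
\dot b_j&=-2b_j+O(|g|),\\
\dot v&=\tfrac49\mu^2\textstyle\sum_je_j(e_j\cdot\xi)T_j=-\tfrac19\mu^2\big(\nabla U(v)+O(|g|+|b|)\big).
\end{align*}
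Here $U(v)=\sum_j(1-|e_j\cdot v|^2)^2$, the gradient is taken in $\mathbb R^4$, and the error terms are uniform in $\mu$ on bounded sets of $(v,g,b)$.

The function $U$ tends to infinity with $|v|$ and vanishes at $(1,\pm\ii)$. It does not vanish on the closed set $\{\Im(\bar v_1v_2)=0\}$. Indeed, such a $v$ is real up to a phase, and three numbers in $\{-1,1\}$ cannot sum to zero. Thus $U\ge U_0>0$ on that set. By Sard's theorem, $U$ has a regular value $U_1\in(0,U_0)$. Define
\[
\cK_\pm=\big\{U(v)\le U_1,\ \pm\Im(\bar v_1v_2)>0,\ |g|\le\mu,\ |b|\le\sqrt\mu,\ \textstyle\max_j|R_j-6|\le1\big\}.
\]
These sets are compact, disjoint, and invariant under phase rotations. The points in \eqref{EqRest} have $v=(1,\pm\ii)$ and $g=b=0$, so they are interior points. On $\cK_\pm$,
\[
\tfrac{\dd}{\dd t}|g|^2\le-4|g|^2+C\mu^2|g|,\qquad
\tfrac{\dd}{\dd t}|b|^2\le-4|b|^2+C\mu|b|,\qquad
\tfrac{\dd}{\dd t}U\le-\tfrac19\mu^2\big(|\nabla U|^2-C\sqrt\mu\big).
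\]
The gradient is bounded away from zero on $\{U=U_1\}$. Hence, for small $\mu$, each constrained quantity strictly decreases whenever it is at its upper limit.
\end{proof}

From now on, $\mu$ is this absolute constant.

\subsection{The Loss Function}

Let $N=\lfloor10^{-7}\min\{\eps,n^{c_0}\}\rfloor$, where $c_0$ is a small absolute constant fixed below. By assumption, $N$ is larger than any required absolute constant. Put
\[
\omega=\Big(\frac{8n(1+\mu^2)}{3N}\Big)^{1/4},\qquad\zeta=\frac{(1+\ii)\omega^2}{4\sqrt n},\qquad\text{so that}\quad3N|\zeta|^2=1+\mu^2 .
\]
Data points and models are pairs $(\chi,s)$, with $\chi\in\{-1,1\}^2$ and $s=(s_{jl})\in\mathbb R^{3\times N}$. For a data point, $s$ has entries in $\{-1,1\}$. For a model, $s$ is $\pm\sqrt{3N}$ times a coordinate vector. On both spaces, consider the following $6N+2$ \emph{features} $f$, with \emph{frequencies} $\sigma_f$:
\[
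\chi_1,\ \chi_2\quad(\sigma_f=1),\qquad s_{jl}\quad(\sigma_f=1),\qquad(e_j\cdot\chi)s_{jl}\quad(\sigma_f=2).
\]
Under either uniform measure, $\chi$ and $s$ are independent and symmetric, with identity covariance. The features are therefore centered and orthonormal. Their third moments $t_{ff'f''}$ are the same on both spaces. They vanish except on permutations of a triple $(\chi_\alpha,s_{jl},(e_j\cdot\chi)s_{jl})$, where the value is the $\alpha$th entry of $e_j$. Define
\[
\ell(\theta,z)=\frac12+\lambda\omega\sum_f\sigma_ff(\theta)f(z).
\]
The sum is at most $2+5\sqrt{3N}\le11\sqrt N$ in absolute value, and $(22\lambda\omega\sqrt N)^4\le6\cdot22^4N/\eps\le1$. Hence $\ell$ takes values in $[0,1]$. The uniform measures form the equilibrium of Lemma~\ref{LemEq}.

For each feature, define the complex amplitude
\[
W_f=n^{-1/2}\sum_{r=1}^n\big(f(z_r)+\ii f(\theta_r)\big).
\]
The functions in \eqref{EqFields} are then
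\[
h_1=\frac\omega{\sqrt n}\sum_f\sigma_f\Im(W_f)f,\qquad h_2=-\frac\omega{\sqrt n}\sum_f\sigma_f\Re(W_f)f .
\]
Denote the amplitudes of the three kinds of features by $A\in\mathbb C^2$, $B_{jl}$, and $B'_{jl}$, respectively. The statistics that follow \eqref{EqODE} are
\begin{equation}\label{EqStats}
\begin{aligned}
u&=\sqrt2\,|\zeta|A,&\qquad I_j&=\tfrac32|\zeta|^2\textstyle\sum_l\big(2|B'_{jl}|^2-|B_{jl}|^2\big),\\
q_j&=\tfrac3{\sqrt2}|\zeta|\zeta\textstyle\sum_lB'_{jl}\bar B_{jl},&R_j&=\tfrac1N\textstyle\sum_l\big(2|B'_{jl}|^2+|B_{jl}|^2\big).
\end{aligned}
\end{equation}
For each population, form the empirical matrix of second moments of the features, subtract the identity, and multiply by $N$. Let $M$ list the $O(N^2)$ entries so obtained, and let $Y=(u,q,I,R,M)$. The norm of $Y$ is the maximum of the Euclidean norm of $(u,q,I,R)$ and of $\|M\|_\infty$.

Append the equation $\dot M=-M$ to \eqref{EqODE}, and put $\cK'_\pm=\cK_\pm\times\{\|M\|_\infty\le1\}$. By Lemma~\ref{LemODE}, the flow preserves $\cK'_\pm$. Moreover, for an absolute $\gamma\in(0,1/2)$, the $\gamma$-neighborhood of the image of $\cK'_\pm$ at time one lies in $\cK'_\pm$. Let $\mathcal N$ be the $1$-neighborhood of $\cK'_+\cup\cK'_-$. On $\mathcal N$, the vector field has an absolute Lipschitz constant.

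\subsection{The Drift}

All estimates in this subsection are uniform over states with $Y\in\mathcal N$. For such states, $\sum_f|W_f|^2\le CN$. The empirical second-moment matrices are within $2/N$ of the identity in each entry, so their operator norms are at most $C$.

A quantity is called \emph{negligible} if it is at most $N^Cn^{-1/4}$ in absolute value. Only finitely many exponents $C$ occur below, and $c_0$ is chosen so that all negligible quantities are at most $1/N$. The quantities $1/\omega$, $\|h_a\|_\infty$, and $\sqrt n\|h_a\|_\infty^3$ are negligible. Since $f$ and $h_a$ are centered,
\[
p_a(f)=\pi_a(fh_a)+\tfrac12\pi_a(fh_a^2)+O\big(\|f\|_\infty\|h_a\|_\infty^3\big).
\]
Inserting this in $\cL W_f=-W_f+\sqrt n\,(p_1(f)+\ii p_2(f))$ gives, up to a negligible error,
\begin{equation}\label{EqDrift}
\cL W_f=-(1+\ii\omega\sigma_f)W_f+\sum_{f',f''}t_{ff'f''}\sigma_{f'}\sigma_{f''}\big(\zeta\Re(W_{f'}\bar W_{f''})-\bar\zeta\Re(W_{f'}W_{f''})\big),
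\end{equation}
where the sum is over ordered pairs. In addition,
\begin{equation}\label{EqCov}
\cL(W_f\bar W_{f'})-W_f\cL\bar W_{f'}-\bar W_{f'}\cL W_f=4\cdot\mathbf 1\{f=f'\}+O(1/N).
\end{equation}
Indeed, each population contributes the mean of $ff'$ under $p_a$, its empirical mean, and negligible products of first moments. Likewise, $\cL M=-M$ up to a negligible error.

Assign frequency $\sigma_f$ to $W_f$ and $-\sigma_f$ to $\bar W_f$, and let frequencies add under products. Keeping in \eqref{EqDrift} only the monomials of frequency $\sigma_f$ leaves
\begin{align*}
\cL A&\simeq-(1+\ii\omega)A+2\zeta\textstyle\sum_{j,l}e_jB'_{jl}\bar B_{jl},\\
\cL B_{jl}&\simeq-(1+\ii\omega)B_{jl}+2\zeta(e_j\cdot\bar A)B'_{jl},\\
\cL B'_{jl}&\simeq-(1+2\ii\omega)B'_{jl}-\bar\zeta(e_j\cdot A)B_{jl}.
\end{align*}
Let $S$ be a coordinate of $Y$. Let $\sigma$ be its frequency, which is one for $u$ and $q$, and zero otherwise. Let $\mathcal V_S$ be the corresponding coordinate of the vector field. Applying the last display and \eqref{EqCov} to \eqref{EqStats}, and using $3N|\zeta|^2=1+\mu^2$, gives
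\begin{equation}\label{EqClosed}
(\cL+\ii\omega\sigma)S=\mathcal V_S(Y)+\sum_\alpha Z_\alpha+O(1/N).
\end{equation}
Here the $Z_\alpha$ come from the terms of \eqref{EqDrift} that were not kept. They are $O(N)$ monomials of degree at most three, with bounded coefficients and integer frequencies $\sigma_\alpha\ne\sigma$.

These monomials oscillate rapidly, and they are removed as follows. The jumps of each $W_f$ are $O(\sqrt{N/n})$ and occur at total rate $2n$. Together with \eqref{EqDrift}, this gives $\cL Z_\alpha=-\ii\omega\sigma_\alpha Z_\alpha+O(N^C)$. Define
\[
\tilde S=S+\sum_\alpha\frac{Z_\alpha}{\ii\omega(\sigma_\alpha-\sigma)} .
\]
Then $\tilde S-S$ is negligible, and \eqref{EqClosed} becomes
\begin{equation}\label{EqCorrected}
(\cL+\ii\omega\sigma)\tilde S=\mathcal V_S(Y)+O(1/N).
\end{equation}

The jumps of $\tilde S$ are negligible, and $\Gamma(\tilde S)\le C/N$. For an entry of $M$, this holds because the jumps are $O(N^2/n)$. For a statistic in \eqref{EqStats}, the first-order part of a jump has the form $n^{-1/2}\sum_f\alpha_f(f(\mathrm{new})-f(\mathrm{old}))$, with $\sum_f|\alpha_f|^2\le C/N$. It contributes at most $C/N$ to $\Gamma$, since the second-moment matrices, both empirical and under $p_a$, have bounded operator norms. The remaining part of a jump of $\tilde S$ is at most $N^Cn^{-3/4}$, and its contribution is negligible.

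\subsection{Trapping}

The following form of Bernstein's inequality is used \cite[Lemma~2.1]{vdG}. Consider a real martingale that starts at zero, has jumps of size at most $b$, and has predictable quadratic variation at most $v$. It ever exceeds $\delta$ with probability at most $\exp(-\delta^2/(2v+2b\delta))$.

Start the loop from a state with $Y\in\cK'_\pm$, and stop it at time one or when $Y$ leaves $\mathcal N$. For each coordinate $S$, the stopped process
\[
e^{\ii\omega\sigma t}\tilde S(X_t)-\tilde S(X_0)-\int_0^te^{\ii\omega\sigma r}(\cL+\ii\omega\sigma)\tilde S(X_r)\,\dd r
\]
is a martingale with jumps at most $1/N$ and predictable quadratic variation at most $C/N$. Fix a small absolute $\delta>0$. Apply Bernstein's inequality to the real and imaginary parts, with both signs, and take a union bound. All these martingales remain below $\delta$ in modulus, except with probability $CN^2e^{-cN}\le e^{-c_1N}$, where $c_1$ is absolute.

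Let $\hat Y_t$ be $Y(X_t)$ with $(u,q)$ multiplied by $e^{\ii\omega t}$. The vector field commutes with this rotation. Hence, on the above event, \eqref{EqCorrected} gives
\[
\Big\|\hat Y_t-\hat Y_0-\int_0^t\mathcal V(\hat Y_r)\,\dd r\Big\|\le C\delta+\frac CN
\]
up to and including the stopping time. For small $\delta$ and large $N$, Gr\"onwall's inequality keeps $\hat Y_t$ within $\gamma/2$ of the solution started at $\hat Y_0$. The sets $\cK'_\pm$ and $\mathcal N$ are invariant under phase rotations. Thus $Y$ does not leave $\mathcal N$, and $Y(X_1)\in\cK'_\pm$. By the Markov property, for every integer $T\ge1$,
\begin{equation}\label{EqTrap}
Y(X_0)\in\cK'_\pm\quad\Longrightarrow\quad\Pr\big(Y(X_T)\in\cK'_\pm\big)\ge1-Te^{-c_1N}.
\end{equation}

\subsection{Initial States}

It remains to show that both sets contain the statistics of an actual state. Under \eqref{EqStats}, a rest point in \eqref{EqRest} prescribes $A$. For each $j$, it also prescribes the squared norms of the vectors $(B_{jl})_l$ and $(B'_{jl})_l$, which both lie in $[N,3N]$, and their inner product, whose modulus is at most $\mu N$. Such vectors exist in $\mathbb C^N$. Denote the resulting amplitudes by $W_f^\circ$.

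The function $1+n^{-1/2}\sum_f\Re(W^\circ_f)f$ differs from one by a negligible amount, and it is a probability density with respect to $P_S$. Under this density, each feature has mean $n^{-1/2}\Re W_f^\circ$, and the second moments differ negligibly from the identity. By Carath\'eodory's theorem, some probability measure supported on $O(N^2)$ points has the same first and second moments. Rounding its weights to multiples of $1/n$ yields a dataset and changes these moments by $O(N^3/n)$. An ensemble is obtained in the same way from $\Im W_f^\circ$.

The resulting state has $Y$ within a negligible distance of the rest point extended by $M=0$. For large $N$, it therefore has $Y\in\cK'_\pm$. Applying \eqref{EqTrap} to both signs with $T=\lfloor e^{c_1N}/8\rfloor$ gives $d(T)\ge3/4$. Hence $\tmix\ge T$. \qed

\section{Proof of Theorem~\ref{ThProduct}}\label{AppProduct}

Let $\Pi=\pi_1^{\otimes n}\otimes\pi_2^{\otimes m}$. Since $p_a$ does not depend on population $a$, the signed measure $\Pi\cL$ has density
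\[
S=\sum_a\sum_j\big(e^{h_a(x_{a,j})-\psi_a}-1\big)
\]
with respect to $\Pi$. In a balanced loop,
\[
\sum_a\sum_jh_a(x_{a,j})=\Big(\frac1{\beta m}-\frac1{\lambda n}\Big)\sum_{i,j}k_1(z_i,\theta_j)=0 .
\]
Therefore $S=\sum_a\sum_jg_a(x_{a,j})$, where $g_a=e^{h_a-\psi_a}-1-h_a$. Under $\Pi$, and given population $\ba$, the variables $g_a(x_{a,j})$ are independent and centered. It follows that
\[
\bE_\Pi|S|\le\sum_a\big(n_a\,\bE_\Pi\pi_a(g_a^2)\big)^{1/2}.
\]
At each fixed point, $h_a$ is a sum of $n_\ba$ independent centered terms, each with a range of length at most $2\kappa$. It is thus sub-Gaussian with variance factor $v_a=n_\ba\kappa^2=\kappa/\tau_a\le\eps\le1$. Moreover,
\[
|g_a|\le(\psi_a+h_a^2)e^{|h_a|},\qquad0\le\psi_a\le\pi_a\big(h_a^2e^{|h_a|}\big).
\]
The Cauchy--Schwarz and Jensen inequalities give $\bE_\Pi\pi_a(g_a^2)\le Cv_a^2$. Since $n_av_a^2=1/((\lambda\beta)^2n_a)\le\eps$, it follows that $\|\Pi\cL\|_1\le C\sqrt\eps$.

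By Theorem~\ref{ThFast}, $d(T)\le1/2$ for some $T\le C\log(n+m)$. Using $\Pi\mathsf P_T-\Pi=\int_0^T\Pi\cL\mathsf P_t\,\dd t$,
\[
\TV(\Pi,\nu)\le\TV(\Pi,\Pi\mathsf P_T)+\TV(\Pi\mathsf P_T,\nu\mathsf P_T)\le\frac T2\|\Pi\cL\|_1+\frac12\TV(\Pi,\nu).
\]
Hence $\TV(\Pi,\nu)\le T\|\Pi\cL\|_1\le C\sqrt\eps\log(n+m)$. \qed

\end{document}
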